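# A Short Proof of the Power Formula for the Robust Mean Discrepancy Test

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the asymptotic power formula of Bellot and van der Schaar for their two-sample test on time series. The original argument diagonalizes a covariance operator and approximates an infinite mixture of non-central chi-square variables by a normal law. Ours expands one square and discards a non-negative term. The same identity shows that, for Gaussian noise, the formula is a lower bound on the tail of the unnormalized statistic at every sample size, with an explicit error uniform in the threshold. The theorem was stated for alternatives of size $n^{-\tau/2}$ with $0<\tau\le1$. We prove it for all $0<\tau<1$, show that it is false at $\tau=1$, and give the correct limit there.

## 1 Introduction

The power of a two-sample test measures how reliably it detects a difference between two populations. For populations of time series with mean functions $m_X,m_Y\in L^2(T)$, it is usually studied along alternatives that approach the null as the total sample size $n$ grows,

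$$
\mathcal H_0: m_X=m_Y\qquad\text{versus}\qquad \mathcal H_{1n}: m_X-m_Y=n^{-\tau/2}\xi, \tag{1}
$$

where $0<\tau\le1$ and $\xi\in L^2(T)$ is non-zero.

Bellot and van der Schaar [1] introduced the robust mean discrepancy (RMD) test for this problem. Their main result, Theorem 1 in [1], approximates its power by a value of the standard normal distribution function $\Phi$. The proof takes a Karhunen–Loève expansion, separates zero from positive eigenvalues, decomposes each non-central chi-square term, identifies the dominant series and passes to a normal limit.

None of these steps is needed. For a given threshold the test accepts when the noise falls in a ball, and this ball lies in a half-space perpendicular to $\xi$. The formula is the probability of the complementary half-space, which involves a single real random variable.

This note does three things:

- It proves the power formula for $0<\tau<1$ from one identity, without eigenfunctions, limit laws or Gaussianity.
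- It recovers from the same identity the normal approximation behind the original proof, as a finite-sample inequality valid for all $0<\tau\le1$.
- It settles the endpoint $\tau=1$, where the statement in [1] is false.

**Related work.** Power calculations for $L^2$-norm tests follow two routes. The first goes through the chi-square mixture representation of Zhang and Chen [6]. It is the route of [1] and of its closest predecessors [7, 8], and it has been adapted to repeated measures [5] and to covariance functions [3]. The second expands the squared norm directly in Hilbert space. Baringhaus, Ebner and Henze [2] do this to obtain normal limits and power approximations under fixed alternatives, and we use the same expansion.

Enclosing a convex set in a half-space is also a classical device. It is folklore, by the triangle inequality, that a norm test is consistent when the signal diverges and the noise stays bounded, although that argument does not produce the formula. Our contribution is the observation that the *sign* of the quadratic term gives both the formula and its validity, so that no distributional approximation has to be established first.

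## 2 Preliminaries

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(T)$. The notation $U_n=O_P(1)$ means that $U_n$ is bounded in probability.

**Covariance operators.** A centered random element $Z$ with $E\|Z\|^2<\infty$ has a covariance operator $K$, defined by $\langle Kg,h\rangle=E\langle Z,g\rangle\langle Z,h\rangle$. It satisfies $\operatorname{Tr}K=E\|Z\|^2$ and $\langle Kg,g\rangle\le\|g\|^2\operatorname{Tr}K$.

**Gaussian processes.** The element $Z$ is Gaussian if $\langle Z,g\rangle$ is normal for every $g\in L^2(T)$.

## 3 Hypothesis test

### 3.1 Test statistic

Let $\hat f_X,\hat f_Y$ be the empirical mean processes of [1], built from $n_X$ and $n_Y$ trajectories, with $n=n_X+n_Y$. Let $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ be the eigenvalues of the pooled covariance estimate $\hat K\neq0$, and let $q$ be a truncation level. The statistic is

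$$
\mathrm{RMD}_n=\frac{S_n}{\hat\kappa_n},\qquad S_n:=n\|\hat f_X-\hat f_Y\|^2,\qquad \hat\kappa_n:=\frac{\sum_{i\le q}\hat\lambda_i^2}{\sum_{i\le q}\hat\lambda_i}.
$$

The test rejects when $\mathrm{RMD}_n$ exceeds the null quantile $c_\alpha$. Its power is therefore

$$
\beta_n=P(S_n>t_n),\qquad t_n:=\hat\kappa_nc_\alpha .
$$

Under $\mathcal H_{1n}$ write

$$
\sqrt n\,(\hat f_X-\hat f_Y)=a_n\xi+Z_n,\qquad a_n:=n^{(1-\tau)/2}.
$$

The setting of [1] is that $Z_n$ is a centered Gaussian process with covariance $K_n=(n_XK_X+n_YK_Y)/n$, for fixed trace-class operators $K_X,K_Y$, and that $\hat K$ is consistent. We assume less:

- **(A1)** $Z_n$ is centered, with covariance $K_n$ satisfying $\sup_n\operatorname{Tr}K_n<\infty$.
- **(A2)** $t_n=O_P(1)$.

Both hold in that setting, since $\operatorname{Tr}K_n\le\operatorname{Tr}K_X+\operatorname{Tr}K_Y$ and $\hat\kappa_n\le\hat\lambda_1$. Section 4 also verifies them directly from moment conditions.

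### 3.2 Asymptotic power function

Put $\mu:=\|\xi\|$ and $\mu_\lambda:=\langle K_n\xi,\xi\rangle^{1/2}$, where the latter may depend on $n$. We assume $\mu_\lambda>0$, as the formula requires, and define

$$
x_n(t):=\frac{a_n\mu^2-t/a_n}{2\mu_\lambda}. \tag{2}
$$

In the eigen-coordinates of [1], $\mu^2=\sum_r\mu_r^2$ and $\mu_\lambda^2=\sum_r\lambda_r\mu_r^2$. The displays of [1] are not consistent about exponents and square roots, so we take the normalization from the mean and variance in its equation (26). All proofs for this subsection are in Appendix A.

**Theorem 1.** *Assume (A1) and (A2), and let $0<\tau<1$. Under $\mathcal H_{1n}$,*

$$
\beta_n-\Phi\!\left(\frac{n^{(1-\tau)/2}\mu^2}{2\mu_\lambda}-\frac{c_\alpha}{2n^{(1-\tau)/2}\mu_\lambda}\right)\to0
\qquad\text{and}\qquad\beta_n\to1. \tag{3}
$$

Both terms of the difference in (3) tend to one. On the way to (3), the proof in [1] asserts something more informative: that $S_n$ is asymptotically $\mathcal N(a_n^2\mu^2,\,4a_n^2\mu_\lambda^2)$. We do not need this for Theorem 1, but our argument gives it too, with an explicit error.

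**Theorem 2.** *Let $Z_n$ be centered Gaussian with covariance $K_n$. For every $0<\tau\le1$, every $n$ and every real $t$,*

$$
0<P(S_n>t)-\Phi(x_n(t))\le\left(\frac{\operatorname{Tr}K_n}{a_n\mu_\lambda}\right)^{1/2}. \tag{4}
$$

At $\tau=1$ we have $a_n=1$, and the gap in (4) does not close.

**Corollary 1.** *Let $\tau=1$. Suppose that each $Z_n$ has the law of a fixed centered Gaussian element $Z$, and that $t_n$ converges in probability to a constant $t$. Then*

$$
\beta_n\to P(\|\xi+Z\|^2>t)>\Phi\!\left(\frac{\mu^2-t}{2\mu_\lambda}\right). \tag{5}
$$

**Counterexample at $\tau=1$.** Let $\|\xi\|=1$, and let $K_X=K_Y=\hat K$ be the orthogonal projection onto $\xi$. In the setting of [1], $Z_n=N\xi$ with $N$ standard normal, and $\mu=\mu_\lambda=\hat\kappa_n=1$. The null law of $\mathrm{RMD}_n$ is exactly $\chi^2_1$. At level $0.05$ we have $c_\alpha\approx3.84$, and for every $n$,

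$$
\beta_n=P\big((1+N)^2>c_\alpha\big)\approx0.170,
\qquad\text{whereas}\qquad
\Phi\!\left(\frac{1-c_\alpha}{2}\right)\approx0.078 .
$$

Both assertions in (3) fail. Theorem 1 therefore covers every exponent for which the statement in [1] is true.

## 4 Approximations used in practice

The implemented test replaces population quantities by estimates. We check that (A1) and (A2) hold for these estimates, without appealing to a consistency theorem or a central limit theorem.

**Mean processes.** Suppose $\hat f_X$ and $\hat f_Y$ are computed as averages of independent reconstructed curves, with means $m_X$ and $m_Y$ and with covariance traces at most $V$. Then $Z_n$ is centered and $\operatorname{Tr}K_n\le V(n/n_X+n/n_Y)$. So (A1) holds whenever $n_X/n$ stays away from $0$ and $1$, whether or not the curves are Gaussian.

**Barycenter covariance.** In [1], $\hat K=(n_X\hat K_X+n_Y\hat K_Y)/n$ pools the Wasserstein barycenters [4] of the posterior covariances $C_i$ of the individual trajectories. By definition, a barycenter $B$ of $C_1,\dots,C_r$ minimizes

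$$
\sum_{i=1}^r\operatorname{Tr}\big(B+C_i-2(B^{1/2}C_iB^{1/2})^{1/2}\big).
$$

Replacing $B$ by $s^2B$ and differentiating at $s=1$ gives

$$
\operatorname{Tr}B=\frac1r\sum_i\operatorname{Tr}\big[(B^{1/2}C_iB^{1/2})^{1/2}\big]\le\frac1r\sum_i(\operatorname{Tr}B\,\operatorname{Tr}C_i)^{1/2}.
$$

The inequality bounds the trace norm of $C_i^{1/2}B^{1/2}$ by the product of the Hilbert–Schmidt norms of its factors. By Cauchy–Schwarz, $\operatorname{Tr}B\le r^{-1}\sum_i\operatorname{Tr}C_i$. Applying this to both samples,

$$
\hat\kappa_n\le\operatorname{Tr}\hat K\le\frac1n\sum_{i=1}^n\operatorname{Tr}C_i .
$$

If the expectations $E\operatorname{Tr}C_i$ are uniformly bounded, Markov's inequality gives (A2), for any data-dependent choice of $q$.

**Critical value.** Suppose the test uses the upper $\alpha$ quantile $\hat c_\alpha$ of $\chi^2_{\hat\eta}$, where $\hat\eta=\sum_{i\le q}\hat\lambda_i/\hat\kappa_n$. Markov's inequality gives $\hat c_\alpha\le\hat\eta/\alpha$, so $t_n=\hat\kappa_n\hat c_\alpha\le\operatorname{Tr}\hat K/\alpha$. Thus (A2) holds under the same condition, and the power of this test also satisfies (3).

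## 5 Conclusions

The power formula for the RMD test is the probability of a half-space contained in the rejection region. This inclusion proves the formula for $\tau<1$, and the part of the rejection region that it leaves out explains the failure at $\tau=1$. Our results concern power only. We make no claim about the level of the moment-matched chi-square calibration.

## Appendix A: Theoretical results

Let $N_n:=\langle\xi,Z_n\rangle/\mu_\lambda$, which has mean $0$ and variance $1$. Expanding $S_n=\|a_n\xi+Z_n\|^2$ gives, for any $t$, random or not,

$$
S_n-t=2a_n\mu_\lambda\big(N_n+x_n(t)\big)+\|Z_n\|^2. \tag{6}
$$

**Theorem 1.** *Under (A1) and (A2), with $0<\tau<1$, we have $\beta_n-\Phi(x_n(c_\alpha))\to0$ and $\beta_n\to1$.*

**Proof.** Discarding the last term of (6),

$$
\beta_n\ge P\big(N_n+x_n(t_n)>0\big).
$$

In (2), $a_n\to\infty$, while $\mu_\lambda$ is bounded by (A1) and $t_n=O_P(1)$ by (A2). Hence $x_n(t_n)\to\infty$ in probability. Since $N_n$ has mean $0$ and variance $1$, it is $O_P(1)$, and so $\beta_n\to1$. Likewise $x_n(c_\alpha)\to\infty$, so $\Phi(x_n(c_\alpha))\to1$. ∎

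**Theorem 2.** *For centered Gaussian $Z_n$ and real $t$, we have $0<P(S_n>t)-\Phi(x_n(t))\le\varepsilon$, where $\varepsilon^2:=\operatorname{Tr}K_n/(a_n\mu_\lambda)$.*

**Proof.** Write $x=x_n(t)$. Now $N_n$ is standard normal, so $P(N_n+x>0)=\Phi(x)$. By (6),

$$
P(S_n>t)-\Phi(x)=P(S_n>t,\ N_n+x\le0).
$$

By Cauchy–Schwarz, $\|Z_n\|^2\ge\mu_\lambda^2N_n^2/\mu^2$. So by (6) the event on the right occurs whenever $N_n$ is sufficiently negative, and it has positive probability.

On that event, (6) forces either $-\varepsilon<N_n+x\le0$ or $\|Z_n\|^2>2a_n\mu_\lambda\varepsilon$. The standard normal density is below $1/2$, so Markov's inequality bounds the probability by

$$
\frac\varepsilon2+\frac{\operatorname{Tr}K_n}{2a_n\mu_\lambda\varepsilon}=\varepsilon. \qquad ∎
$$

**Corollary 1.** *If $\tau=1$, each $Z_n$ has the law of a centered Gaussian $Z$, and $t_n\to t$ in probability, then (5) holds.*

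**Proof.** The inequality in (5) is Theorem 2 with $a_n=1$. For the limit, each $S_n$ has the law of $S:=\|\xi+Z\|^2$, so for every $\delta>0$,

$$
|\beta_n-P(S>t)|\le P(|t_n-t|>\delta)+P(|S-t|\le\delta).
$$

It remains to show that $P(S=t)=0$. Let $K$ be the covariance of $Z$, and put $N=\langle\xi,Z\rangle/\mu_\lambda$ and $v=K\xi/\mu_\lambda\ne0$. The element $W=Z-Nv$ is jointly Gaussian with $N$ and uncorrelated with it, hence independent of it. Given $W$, the variable $S=\|\xi+W+Nv\|^2$ is a polynomial of degree two in $N$, so it equals $t$ with probability zero. ∎
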